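# Copycat Regret and the Price of Total Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a strengthening of the assumption behind the price of total anarchy. A *copycat* of a player starts from any strategy and may, on days chosen with hindsight, move toward the strategy that the player is currently using. We assume that no player does much worse than her best copycat. A single player can ensure this against arbitrary opponents. Hedge, follow-the-regularized-leader with a separable regularizer, and projected gradient descent already do so, with their usual regret bounds.

For weighted jobs on $n$ identical parallel links, vanishing external or even internal regret allows a makespan of $\Omega(\sqrt n)\cdot\mathbf{OPT}$. We prove that vanishing copycat regret bounds the time-averaged expected makespan by $O(\log^2 n)\cdot\mathbf{OPT}$, and that this is tight under our assumption. Suitably tuned standard algorithms reach the bound in polynomially many days, even with bandit feedback. It survives any number of Byzantine players, provided they add $O(\log n)\cdot\mathbf{OPT}$ load to each link.

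In every smooth game, vanishing copycat regret also limits how often a day's expected welfare is poor. In valid games with nonnegative, nondecreasing social utility, it falls below $\delta\cdot\mathbf{OPT}$ on at most a $2\delta+o(1)$ fraction of days. Ordinary regret minimizers can have zero welfare on nearly half of them.

## 1 Introduction

When a system is shared by selfish agents, any guarantee about its performance rests on an assumption about how they behave. The classical assumption is Nash equilibrium, which no agent can bring about alone. Blum, Hajiaghayi, Ligett and Roth [5] replaced it with one that each agent can enforce for herself: that she has low regret. They called the resulting loss in efficiency the *price of total anarchy*, and showed that it often equals the price of anarchy.

They also found an exception, in the very game for which the price of anarchy was invented [19]. When selfish jobs choose among $n$ identical links, every Nash equilibrium has expected makespan within a factor $O(\log n/\log\log n)$ of optimal. Regret minimizers can lose a factor $\Omega(\sqrt n)$. The reason is that regret is an average. A player can afford a rare disaster, and the players can take turns so that someone suffers one every day. The familiar stronger notions of regret permit the same behavior.

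One response is to prescribe an algorithm for all players and study its trajectories. This gives up much of the appeal of regret: agents may use different algorithms, play need not converge, and some participants may be Byzantine. In this paper we ask whether the $\sqrt n$ barrier can be broken while keeping those features. We show that it can, using a guarantee that standard algorithms have had all along.

### 1.1 Copycat regret

Imagine a rival who faces the same costs as a player and knows all of them in advance. He starts from any strategy. Each morning he either keeps his strategy or adopts the one the player is about to use; he may also move only part of the way toward it. The player's *copycat regret* is the amount by which the best such rival beats her.

A rival who never copies is a fixed strategy, so low copycat regret implies low regret. It also says that the player could not have gained by skipping some of her own changes of strategy. Over $T$ days there are $2^T$ ways to choose the days on which to copy, so it is not obvious that this can be achieved. Nevertheless, the standard regret bound for Hedge holds unchanged against all copycats.

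The notion penalizes rare disasters, because a copycat can decline to follow the player into them.

### 1.2 Related work: Price of anarchy

Roughgarden [24] showed that price of anarchy bounds proved by *smoothness* extend to regret minimizers. This covers the valid games and linear congestion games of [5], but not makespan. For infinitesimal routing agents, regret minimization leads to approximate equilibrium on most days [4].

The work closest to ours is that of Kleinberg, Piliouras and Tardos, who showed that a particular algorithm can beat the price of total anarchy. In [15] they prove convergence of multiplicative weights to pure equilibria in almost all congestion games. In [16] they obtain logarithmic makespan when identical players all run the same multiplicative weights algorithm on posted link delays. Gradient descent reaches approximate equilibria of potential games in polynomial time [1], whereas multiplicative weights can need exponential time [2].

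Where these analyses apply, they can give better bounds than ours. They require the players to follow specified dynamics. We assume only one inequality for each non-Byzantine player.

### 1.3 Related work: Stronger notions of regret

Internal and swap regret lead to correlated equilibria [10, 6]. Other notions allow shifting comparators [12] or history-dependent deviations [20]. Proposition 3.1 shows that deviation classes of subexponential size do not help with makespan.

Recent work finds further deviations against which standard algorithms have low regret [7, 25]. However, a notion defined by fixed maps of the current strategy is still satisfied by independent draws from a correlated equilibrium. In a similar spirit, no-swap-regret algorithms have the smallest menu of empirical distributions among no-regret algorithms [3], and Piliouras et al. [22] argue that empirical distributions discard too much about learning. Copycat regret depends on the *order* of play.

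The idea has precursors. The improvement principle for fictitious play [21] says that each switch is a better response to the preceding play. The storage-function view of regularized learning [8] gives a regret inequality on every time interval. Our makespan proof borrows two ideas from real analysis: Riesz's rising sun lemma [23] and the level-by-level iteration of John and Nirenberg [13].

### 1.4 Our results

In Section 3 we prove our main result. For weighted jobs on $n$ identical links, the worst ratio of average makespan to $\mathbf{OPT}$ under vanishing copycat regret is $\Theta(\log^2 n)$. The upper bound allows each job its own set of permitted links, and allows Byzantine players whose load on each link is $O(\log n)\cdot\mathbf{OPT}$. To our knowledge, this is the first subpolynomial bound for this game that follows from a regret guarantee alone. It does not match the Nash price of anarchy, and our lower bound shows that copycat regret cannot do so.

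In Section 4 we turn the average-case guarantee for any smooth game into a tail bound on each day's expected social value. For valid games with nonnegative, nondecreasing social utility, the bound is tight.

In Section 5 we show that standard algorithms minimize copycat regret, including one that sees only the cost of the action it played.

## 2 Preliminaries

We consider $k$-player games with finite action sets. Player $i$ has an individual cost or utility $\alpha_i$. The social cost or utility is $\gamma$, and its optimal value is $\mathbf{OPT}>0$. On day $t$ the players randomize independently according to a mixed profile $S^t=(x_1^t,\dots,x_k^t)$. The values $\alpha_i(S^t)$ and $\gamma(S^t)$ are expectations over that day's randomization. We write $S\oplus z_i$ for the profile in which player $i$ switches to $z_i$, and $u_+$ for $\max(u,0)$.

Player $i$'s cost vector $c_i^t$ lists the expected cost of each of her actions against the others' play on day $t$. In a maximization game, costs are negated utilities. We drop the index $i$ when discussing one player.

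**Definition 2.1.** *A copycat of $x^1,\dots,x^T$ is a sequence $y^0,\dots,y^T$ of distributions over the same actions such that, for every $t\ge1$ and every action $j$, the number $y_j^t$ lies weakly between $y_j^{t-1}$ and $x_j^t$. The player's copycat regret is*
$$\max_{y}\ \frac1T\sum_{t=1}^T\langle x^t-y^t,c^t\rangle,$$
*where the maximum is over all copycats.*

The start $y^0$ is unrestricted. Copycat regret is nonnegative, since $y^t=x^t$ is allowed.

**Definition 2.2.** *The copycat price of anarchy of a minimization game is the limit, as $\epsilon\to0$, of the supremum of $\frac1T\sum_t\gamma(S^t)/\mathbf{OPT}$ over all $T$ and all sequences in which every player has copycat regret at most $\epsilon$. For a maximization game the ratio is inverted. The price of a class of games is the supremum over its instances.*

With ordinary regret in place of copycat regret, this defines the price of total anarchy. Constant sequences are copycats, and repeating a mixed Nash equilibrium gives zero copycat regret. Hence the copycat price of anarchy lies between the price of anarchy and the price of total anarchy.

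**Lemma 2.3.** *If a player uses pure actions $a^1,\dots,a^T$, her copycat regret is attained by a sequence of pure actions with $b^t\in\{b^{t-1},a^t\}$.*

*Proof.* Any copycat has $y_j^t\le y_j^{t-1}$ for $j\ne a^t$. Draw $b^0$ from $y^0$. On day $t$, if $b^{t-1}=j\neq a^t$, jump to $a^t$ with probability $1-y_j^t/y_j^{t-1}$, and otherwise stay. Then $b^t$ has distribution $y^t$, so some realization gains at least as much as $y$. □

## 3 Parallel link congestion games

### 3.1 Definition and price of anarchy

There are $n\ge2$ identical links. Player $i$ has a job of weight $w_i>0$ and a nonempty set of permitted links. She pays the total weight on the link she chooses. The social cost $\gamma$ is the *makespan*, the largest load on any link. Let $p=\max_iw_i$ and $W=\sum_iw_i$, so that $p\le\mathbf{OPT}$ and $W\le n\cdot\mathbf{OPT}$.

We also allow any number of additional Byzantine players, who together put load $B_j^t\in[0,\beta]$ on link $j$ on day $t$. They may use the history and the current mixed strategies, but not the current coin flips. Their load counts toward costs and makespan. The quantities $p$, $W$ and $\mathbf{OPT}$ refer only to the $k$ other players.

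When all links are permitted and $\beta=0$, the price of anarchy is $\Theta(\log n/\log\log n)$ [9, 18]. The price of total anarchy is $\Omega(\sqrt n)$ [5], and it is known that correlated equilibria do not close this gap [16]. We record a general form of that observation. A *deviation rule* chooses a link for day $t$ from the earlier action profiles and the player's own link on day $t$.

**Proposition 3.1.** *Fix $n$ unit jobs on $n$ links, and give each player a family of $2^{o(T)}$ deviation rules. There is a sequence of play with makespan $\lfloor\sqrt n\rfloor$ on every day in which no rule gains more than $o(1)$ per day.*

*Proof.* Let $m=\lfloor\sqrt n\rfloor$. Each day, draw a fresh uniformly random assignment in which $m$ jobs share a link and all others are alone. Given a player's link, the expected number of other jobs on it is $m(m-1)/n$. This is at most $(n-1)/n$, the average over links. By symmetry, every other link holds at least that average in expectation. The total gain of any rule is therefore a supermartingale with bounded increments. Azuma's inequality and a union bound finish the proof. □

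This covers external, internal and swap regret, regret on intervals, and comparators that switch $o(T)$ times.

### 3.2 Copycat price of anarchy

**Theorem 3.2.** *Suppose player $i$ has copycat regret at most $\epsilon_i$, and let $\mathcal E=\sum_iw_i\epsilon_i$. If Byzantine players put load at most $\beta$ on each link, then*
$$\frac1T\sum_{t=1}^T\gamma(S^t)\le\mathbf{OPT}+O\!\left(\big(\sqrt{p\cdot\mathbf{OPT}}+\beta\big)\log n+p\log^2n+\sqrt{\mathcal E}\right),$$
*where the implied constant is absolute.*

Thus, as regret vanishes, the ratio to $\mathbf{OPT}$ is $O(\log^2n)$ whenever $\beta=O(\mathbf{OPT}\log n)$. It is $1+o(1)$ when $p=o(\mathbf{OPT}/\log^2n)$ and $\beta=o(\mathbf{OPT}/\log n)$.

The idea is to fix a level $h$ and consider a copycat who never follows the player onto a link whose load is about to average more than $h$. Since he does not profit, loads that exceed $h$ typically do so by only about $\sqrt{ph}+\beta$. Raising the level by a few times that amount removes most of the remaining overload, and $O(\log n)$ such steps suffice.

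Let $\ell_j^t=\sum_iw_ix_{ij}^t+B_j^t$ be the expected load of link $j$. Player $i$'s cost for this link is $c_{ij}^t=\ell_j^t+w_i(1-x_{ij}^t)$, so
$$\ell_j^t\le c_{ij}^t\le\ell_j^t+p. \tag{1}$$
Fix a level $h$, and define backward in time
$$Q_j^{T+1}=0,\qquad Q_j^t=\big(\ell_j^t-h+Q_j^{t+1}\big)_+.$$
Call the pair $(j,t)$ *hot* if $Q_j^t>0$, and *cold* otherwise. Equivalently, $(j,t)$ is hot if link $j$ averages more than $h$ over some interval starting on day $t$. Define $d$ and $e$ by
$$d_j^t=Q_j^t-Q_j^{t+1},\qquad \ell_j^t=h+d_j^t+e_j^t.$$
The recursion gives
$$e_j^t=0\ \text{ on hot pairs},\qquad d_j^t\le0\ \text{ and }\ e_j^t\le0\ \text{ on cold pairs}. \tag{2}$$

**Lemma 3.3.** *Let $x^1,\dots,x^T$ have copycat regret at most $\epsilon$ against costs satisfying (1). For every permitted link $o$,*
$$\sum_t\langle x^t,d^t\rangle\le T\epsilon+Q_o^1+p\sum_{(j,t)\text{ hot}}x_j^t.$$

*Proof.* Let $y^0$ put all its mass on $o$. On day $t$, raise each cold coordinate with $y_j^{t-1}<x_j^t$ to $x_j^t$. Take the required mass from coordinates with $y_j^{t-1}>x_j^t$, without lowering any of them below $x_j^t$. There is enough mass, because $\sum_j(y_j^{t-1}-x_j^t)_+=\sum_j(x_j^t-y_j^{t-1})_+$. The result is a copycat with
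$$y_j^t\ge x_j^t\ \text{ on cold pairs},\qquad y_j^t\le y_j^{t-1}\ \text{ on hot pairs}. \tag{3}$$

We split the cost as $c^t=h\mathbf 1+e^t+(c^t-\ell^t)+d^t$. The first part contributes nothing to $\langle x^t-y^t,c^t\rangle$. By (2) and (3), $\langle x^t-y^t,e^t\rangle\ge0$. By (1) and (3),
$$\langle x^t-y^t,c^t-\ell^t\rangle\ge-p\sum_j(y_j^t-x_j^t)_+=-p\sum_j(x_j^t-y_j^t)_+\ge-p\sum_{j:\,(j,t)\text{ hot}}x_j^t.$$
Finally, summation by parts gives
$$\sum_t\langle y^t,d^t\rangle=\langle y^0,Q^1\rangle+\sum_t\langle y^t-y^{t-1},Q^t\rangle\le Q_o^1,$$
since $Q$ vanishes on cold pairs and $y$ does not increase on hot ones. Substituting these bounds into $\sum_t\langle x^t-y^t,c^t\rangle\le T\epsilon$ proves the lemma. □

Let $\nu(h)$ be the number of hot pairs at level $h$, divided by $T$. Also let
$$U(h)=\frac1T\sum_{j,t}(\ell_j^t-h)_+^2,\qquad \sigma(h)=\sqrt{2ph+(p+\beta)^2}.$$

**Lemma 3.4.** *If $h\ge\mathbf{OPT}$, then $U(h)\le\sigma(h)^2\nu(h)+2\mathcal E$.*

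*Proof.* Apply Lemma 3.3 to each player, taking $o$ to be her link in an optimal assignment. Multiply by $w_i$ and sum over players:
$$\sum_{j,t}(\ell_j^t-B_j^t)\,d_j^t\le T\mathcal E+\mathbf{OPT}\sum_jQ_j^1+p\sum_{\text{hot}}\ell_j^t.$$
By (2) we have $e_j^td_j^t\ge0$. Since $\sum_td_j^t=Q_j^1$, it follows that
$$\sum_{j,t}\ell_j^td_j^t\ge h\sum_jQ_j^1+\sum_{j,t}(d_j^t)^2.$$
On cold pairs, $B_j^td_j^t\le0$. On hot pairs, $B_j^td_j^t\le\beta|d_j^t|$ and $\ell_j^t=h+d_j^t$. As $h\ge\mathbf{OPT}$, we may drop the terms involving $Q^1$ and obtain
$$\begin{aligned}\sum_{j,t}(d_j^t)^2&\le T\mathcal E+\sum_{\text{hot}}\big(ph+(p+\beta)|d_j^t|\big)\\&\le T\mathcal E+\tfrac12\sigma(h)^2\,T\nu(h)+\tfrac12\sum_{j,t}(d_j^t)^2.\end{aligned}$$
Whenever $\ell_j^t>h$, the pair is hot and $d_j^t=\ell_j^t-h$. Hence $T\,U(h)\le\sum_{j,t}(d_j^t)^2$, and the claim follows. □

**Lemma 3.5.** *If $h'>h$, then $\nu(h')\le U(h)/(h'-h)^2$.*

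*Proof.* Take $Q$ at level $h'$, and let $[s,u]$ be a maximal run of hot days of link $j$. By (2),
$$\sum_{t=s}^u(\ell_j^t-h')=Q_j^s-Q_j^{u+1}=Q_j^s>0.$$
So $(\ell_j^t-h)_+$ averages at least $h'-h$ over the run, and its square averages at least $(h'-h)^2$. Sum over all runs and links. □

*Proof of Theorem 3.2.* Let $h_0=\mathbf{OPT}$ and $\sigma_0=\sigma(h_0)$. Put $\sigma_m=\sigma_0+4pm$, and define $h_m$ by $\sigma(h_m)=\sigma_m$. Then
$$h_m=\mathbf{OPT}+4m\sigma_0+8pm^2,\qquad h_m-h_{m-1}=2(\sigma_m+\sigma_{m-1})\ge2\sigma_m.$$
Lemmas 3.4 and 3.5 give $U(h_m)\le U(h_{m-1})/4+2\mathcal E$. Since $\nu(h_0)\le n$, we also have $U(h_0)\le n\sigma_0^2+2\mathcal E$. For $m=\lceil\log_4n\rceil$, therefore, $U(h_m)\le\sigma_0^2+\frac83\mathcal E$. Writing $L^t=\max_j\ell_j^t$ and using Cauchy–Schwarz,
$$\frac1T\sum_tL^t\le h_m+\sqrt{U(h_m)}\le\mathbf{OPT}+(4m+1)\sigma_0+8pm^2+2\sqrt{\mathcal E}. \tag{4}$$

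It remains to pass from expected loads to expected makespan. On day $t$, the non-Byzantine load $X_j$ of link $j$ is a sum of independent variables in $[0,p]$ with total mean at most $L^t$. For $0<u\le1$,
$$\mathbb E\,e^{uX_j/p}\le e^{(e^u-1)L^t/p}\le e^{(u+u^2)L^t/p}.$$
Summing over links and applying Jensen's inequality,
$$\gamma(S^t)\le\beta+\mathbb E\max_jX_j\le\beta+(1+u)L^t+\frac{p\ln n}{u}.$$
Take $u=\sqrt{p/\mathbf{OPT}}$, average over $t$, and apply (4) with $\sigma_0=O(\sqrt{p\cdot\mathbf{OPT}}+\beta)$. □

### 3.3 The bound is tight

**Theorem 3.6.** *For all large $n$, consider $6n$ unit jobs on $n$ identical links, with all links permitted and no Byzantine players. There is a periodic sequence of pure profiles in which every player's copycat regret tends to zero, and the makespan is $\Omega(\log^2n)$ on more than half of the days in each period.*

A player can move to a link whose resulting load is one higher than that of the link she left, since a copycat who stays behind must add his own weight. A chain of such moves lifts a constant fraction of the links from load $h$ to load $h+\Omega(\sqrt h)$. We repeat this on the lifted links at a faster time scale, $\Omega(\log n)$ times. The details are in the appendix.

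**Corollary 3.7.** *The copycat price of anarchy of weighted jobs on $n$ identical links, with makespan as the social cost, is $\Theta(\log^2n)$.*

## 4 Valid games and smooth games

### 4.1 Definitions and price of anarchy

There are no Byzantine players in this section. Following Roughgarden [24], a maximization game is *$(\lambda,\mu)$-smooth*, for $\lambda>0$ and $\mu\ge0$, if all pure profiles $A$ and $A'$ satisfy
$$\gamma(A)\ge\sum_i\alpha_i(A),\qquad\sum_i\alpha_i(A\oplus a_i')\ge\lambda\gamma(A')-\mu\gamma(A).$$
In this case let $\rho=(1+\mu)/\lambda$. A minimization game is $(\lambda,\mu)$-smooth, for $\lambda>0$ and $0\le\mu<1$, if
$$\gamma(A)\le\sum_i\alpha_i(A),\qquad\sum_i\alpha_i(A\oplus a_i')\le\lambda\gamma(A')+\mu\gamma(A).$$
In this case let $\rho=\lambda/(1-\mu)$. Taking expectations extends these inequalities to mixed profiles. In both cases the price of total anarchy is at most $\rho$.

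In a *valid game* [26], $\gamma$ is submodular, each player earns at least her marginal contribution to $\gamma$, and the utilities sum to at most $\gamma$. Valid games with nonnegative, nondecreasing $\gamma$ are $(1,1)$-smooth. Unweighted linear congestion games with total cost as the objective are $(5/3,1/3)$-smooth [24].

### 4.2 Guarantees for individual days

**Theorem 4.1.** *Consider a $(\lambda,\mu)$-smooth game with $\rho>1$ in which every player has copycat regret at most $\epsilon$. In a maximization game, for $0<h\le\mathbf{OPT}$,*
$$\frac1T\sum_t\big(h-\gamma(S^t)\big)_+\le\Big(1-\frac1\rho\Big)\mathbf{OPT}\Big(\frac h{\mathbf{OPT}}\Big)^{\rho/(\rho-1)}+\frac{k\epsilon}{1+\mu}.$$
*In a minimization game, for $h\ge\mathbf{OPT}$,*
$$\frac1T\sum_t\big(\gamma(S^t)-h\big)_+\le(\rho-1)\,\mathbf{OPT}\Big(\frac{\mathbf{OPT}}h\Big)^{1/(\rho-1)}+\frac{k\epsilon}{1-\mu}.$$

Taking $h=\mathbf{OPT}$ recovers the usual bound $\rho$.

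*Proof.* In either case, let $G(h)$ be the left side and $\epsilon'$ the last term on the right. Call a day *bad* if its social value is strictly worse than $h$, and let $q(h)$ be the fraction of bad days. Give each player the copycat who starts from her action in an optimal profile, copies her fully on days that are not bad, and stays put on bad days. On a bad day, the copycats together form a profile whose value is no worse than $h$. On other days they gain nothing.

In a maximization game, summing the regret inequalities and applying smoothness gives
$$k\epsilon\ge\frac1T\sum_{t\text{ bad}}\big(\lambda h-(1+\mu)\gamma(S^t)\big).$$
This rearranges to $G(h)-\epsilon'\le(1-1/\rho)\,h\,q(h)$. The function $G$ is continuous and piecewise linear, with $G'=q$ except at finitely many points. Hence $(G(h)-\epsilon')\,h^{-\rho/(\rho-1)}$ is nondecreasing on $(0,\mathbf{OPT}]$. Since $q\le1$, we have $G(\mathbf{OPT})-\epsilon'\le(1-1/\rho)\mathbf{OPT}$, and the first claim follows.

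In a minimization game we obtain instead
$$k\epsilon\ge\frac1T\sum_{t\text{ bad}}\big((1-\mu)\gamma(S^t)-\lambda h\big),$$
so $G(h)-\epsilon'\le(\rho-1)\,h\,q(h)$. Now $G'=-q$, so $(G(h)-\epsilon')\,h^{1/(\rho-1)}$ is nonincreasing for $h\ge\mathbf{OPT}$. The bound $G(\mathbf{OPT})-\epsilon'\le(\rho-1)\mathbf{OPT}$ gives the second claim. □

For example, in unweighted linear congestion games, the fraction of days with expected cost above $K\cdot\mathbf{OPT}$ is $O(K^{-5/3})$ as regret vanishes. For valid games we get the following.

**Corollary 4.2.** *In a valid game with nonnegative, nondecreasing $\gamma$, suppose every player has copycat regret at most $\epsilon$. For $0<h\le\mathbf{OPT}$,*
$$\frac1T\sum_t\big(h-\gamma(S^t)\big)_+\le\frac{h^2}{2\,\mathbf{OPT}}+\frac{k\epsilon}2. \tag{5}$$
*For $0<\delta\le1/2$, the fraction of days with $\gamma(S^t)\le\delta\,\mathbf{OPT}$ is at most $2\delta+k\epsilon/(2\delta\,\mathbf{OPT})$.*

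*Proof.* Use $\lambda=\mu=1$. For the last claim, take $h=2\delta\,\mathbf{OPT}$; each such day contributes at least $\delta\,\mathbf{OPT}$ to the sum. □

The main term of (5) is exactly what welfare uniformly distributed on $[0,\mathbf{OPT}]$ would give. The next result, proved in the appendix, shows that this term is tight as $k$ grows, and that ordinary regret gives no such bound.

**Proposition 4.3.** *For every $k\ge2$ there is a $k$-player valid game with nonnegative, nondecreasing $\gamma$ that admits both of the following:*

1. *periodic play with vanishing copycat regret in which $\gamma/\mathbf{OPT}$ is uniform on $\{1/k,2/k,\dots,1\}$;*
2. *periodic play with vanishing ordinary regret in which $\gamma=0$ on a $(k-1)/(2k-1)$ fraction of days.*

## 5 Algorithmic efficiency

Consider a player with $N$ actions. A regularizer is *separable* if it has the form $\Psi(x)=\sum_j\psi_j(x_j)$, with each $\psi_j$ convex and continuous on $[0,1]$. Given rates $\eta_1\ge\eta_2\ge\dots>0$, follow-the-regularized-leader plays the distribution $x^t$ that minimizes
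$$F_t(x)=\sum_{s<t}\langle c^s,x\rangle+\Psi(x)/\eta_t.$$

**Theorem 5.1.** *Let $\Psi$ be separable. Suppose that, on the simplex, it takes values in $[0,\Delta]$ and is 1-strongly convex for a norm with dual $\|\cdot\|_*$. On every cost sequence, the copycat regret of follow-the-regularized-leader is at most*
$$\frac1T\Big(\frac\Delta{\eta_T}+\frac12\sum_t\eta_t\|c^t\|_*^2\Big).$$

*Proof.* The one addition to the standard analysis is that copying never increases $F_t$. Let $z=x^t+y^{t-1}-y^t$. For each $j$, the numbers $z_j$ and $y_j^t$ lie between $x_j^t$ and $y_j^{t-1}$ and have the same sum as those endpoints. So $z$ is a distribution, and convexity in each coordinate gives
$$F_t(y^t)+F_t(z)\le F_t(y^{t-1})+F_t(x^t).$$
Since $F_t(z)\ge F_t(x^t)$, we conclude that $F_t(y^t)\le F_t(y^{t-1})$.

Set $\eta_{T+1}=\eta_T$, $y^{T+1}=y^T$ and $\delta_t=1/\eta_{t+1}-1/\eta_t$. Then
$$F_{t+1}(y^{t+1})\le F_{t+1}(y^t)\le F_t(y^t)+\langle c^t,y^t\rangle+\delta_t\Delta.$$
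By strong convexity and $\Psi\ge0$,
$$\begin{aligned}F_{t+1}(x^{t+1})&\ge F_t(x^t)+\frac{\|x^{t+1}-x^t\|^2}{2\eta_t}+\langle c^t,x^{t+1}\rangle\\&\ge F_t(x^t)+\langle c^t,x^t\rangle-\frac{\eta_t}2\|c^t\|_*^2.\end{aligned}$$
The gap $\Gamma_t=F_t(y^t)-F_t(x^t)$ therefore satisfies
$$\langle x^t-y^t,c^t\rangle\le\Gamma_t-\Gamma_{t+1}+\delta_t\Delta+\frac{\eta_t}2\|c^t\|_*^2.$$
Sum over $t$, using $\Gamma_1\le\Delta/\eta_1$ and $\Gamma_{T+1}\ge0$. □

Hedge [11] is the case $\Psi(x)=\ln N+\sum_jx_j\ln x_j$. With costs in $[0,1]$ and rate $\sqrt{2\ln N/T}$, its copycat regret is at most $\sqrt{2\ln N/T}$.

Projected gradient descent [27] sets $x^{t+1}$ to the Euclidean projection of $x^t-\eta c^t$ onto the simplex. Copying does not increase Euclidean distance, so
$$\|y^{t+1}-x^{t+1}\|_2^2\le\|y^t-x^{t+1}\|_2^2\le\|y^t-x^t\|_2^2-2\eta\langle x^t-y^t,c^t\rangle+\eta^2\|c^t\|_2^2.$$
With costs in $[0,1]$ and $\eta=\sqrt{2/(NT)}$, summing gives copycat regret at most $\sqrt{2N/T}$.

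A job may be able to observe only the link it used. The algorithm Exp3-IX [17] is designed for such feedback. We analyze it in the appendix and have not tried to optimize the rate.

**Theorem 5.2.** *Suppose realized costs lie in $[0,1]$, and a player observes only the realized cost of her own action. With suitable parameters, the mixed strategies of Exp3-IX have expected copycat regret $O(\sqrt{N\log N}\;T^{-1/6})$, even against adaptive opponents.*

**Corollary 5.3.** *In the game of Section 3, let each non-Byzantine player run her choice of Hedge, projected gradient descent or Exp3-IX, tuned as above, on costs divided by $W+\beta$. Once $T$ exceeds a fixed polynomial in $n$, independent of the number of players, the expected average makespan is $O(\mathbf{OPT}\log^2n+\beta\log n)$. If all of them use Hedge, $T\ge n^4\ln n$ suffices.*

*Proof.* For such $T$, each player has expected copycat regret $O((W+\beta)/n^2)$. Since $W\le n\cdot\mathbf{OPT}$, the expectation of $\mathcal E$ is $O((\mathbf{OPT}+\beta)^2)$. Apply Theorem 3.2 to each realized sequence of mixed profiles, and then use Jensen's inequality. □

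## 6 Conclusions

We have proposed low copycat regret as a model of selfish behavior. Like ordinary regret, it can be achieved by one player alone and requires no convergence. Unlike ordinary regret, it limits rare bad events. On identical parallel links it improves the price of total anarchy from $\Omega(\sqrt n)$ to $\Theta(\log^2n)$, and in smooth games it yields tail bounds on daily expected welfare.

Our lower bound concerns the assumption, not any standard algorithm. We do not know whether Hedge itself attains the Nash bound of $O(\log n/\log\log n)$ in polynomial time, or whether Byzantine players can drive it to $\Omega(\log^2n)$.

## A Proofs

### Proof of Theorem 3.6

All jobs have weight one and play pure strategies. Let $g_i(v,t)$ be what job $i$ would gain by using link $v$ on day $t$. This is $0$ if she uses $v$. Otherwise it is the load of her link, minus the load of $v$, minus $1$.

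An *$h$-schedule* is a periodic sequence of assignments with three properties:

* **(a)** On the first day of the period, every link has load $h$.
* **(b)** Over a period, every link has average load $h$, and every job has average cost at most $h+1$.
* **(c)** The sum of $g_i(v,\cdot)$ is at most $0$ over every interval that begins on a day when $i$ uses $v$.

A schedule *reaches $H$* if its makespan is at least $H$ on more than half of the days in a period.

We use two simple facts. First, we may pad a schedule with *idle* links, each holding $h$ new jobs that never move. Second, the sum of $g_i(v,\cdot)$ over a period is at most $0$. This follows from (c) if $i$ ever uses $v$, and from (b) otherwise. Consequently, each schedule has a finite upper bound on all interval sums of $g$.

**Lemma A.1.** *Let $h$ and $D$ be positive integers with $6D^2\le h$. If some $(h+D)$-schedule on $m$ links reaches $H$, then some $h$-schedule on at most $7(m+D)$ links reaches $H$.*

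*Proof.* Arrange links in $\lceil m/D\rceil$ rows and in columns $a=-2D-1,\dots,2D+1$. This uses $(4D+3)\lceil m/D\rceil\le7(m+D)$ links. Each link is *home* to $h$ jobs. Define
$$\phi(a)=\max(-D,\min(a,D)),\qquad f_a=\sum_{a'=a+1}^{2D+1}\phi(a').$$
Then $f_{-2D-2}=f_{2D+1}=0$ and $0\le f_a\le\frac32D(D+1)\le h/2$.

On each link in column $a$, designate $f_a$ jobs as right movers and $f_{-a}$ *other* jobs as left movers. In assignment $A^+$, each right mover is one column to the right of home, in the same row, and everyone else is at home. A link in column $a$ then has load $h-f_a+f_{a-1}=h+\phi(a)$. The mirror assignment $A^-$ moves only the left movers and has loads $h-\phi(a)$.

Let the *plateau* $P$ consist of the columns $a\ge D$. In $A^+$, all its links have load $h+D$. Place the given schedule on $m$ of the links in columns $D+2,\dots,2D+1$, and pad it with the remaining links of $P$. By (a), we can identify its first assignment with $A^+$ restricted to $P$. Let the positive integer $K$ bound all interval sums of $g$ in this padded schedule.

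A *right run* consists of $M$ periods of the padded schedule, with all jobs outside $P$ placed as in $A^+$. A *left run* is its mirror image. One period of the new schedule consists of:

1. one day with every job at home;
2. $K$ days of $A^+$, followed by a right run;
3. $K$ days of $A^-$, followed by a left run.

For large $M$ this reaches $H$, and (a) is immediate. Phases 2 and 3 have equal length, and a link in column $a$ averages $h+\phi(a)$ in one and $h-\phi(a)$ in the other. This proves the first half of (b). It remains to check the cost bound and (c) for a job $i$ with home column $a$.

*Case 1: $|a|\le D$.* The job uses at most two links. They lie in adjacent columns between $-D-1$ and $D+1$, where nothing moves during a run. Their loads differ by at most one on every day. So $g_i(v,t)\le0$ for both links and all $t$, which gives (c). Her cost is at most $h+\phi(a)+1$ in phase 2 and at most $h-\phi(a)+1$ in phase 3, which gives (b).

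*Case 2: $a\ge D+1$.* (The case $a\le-D-1$ is symmetric.) The job is always in $P$. Her average cost is at most $h+D+1$ in phase 2 and is $h-D$ in phase 3, which gives (b).

For (c), consider an interval beginning on a day when she uses $v$. By cutting it at her later visits to $v$, we may assume that she uses $v$ only on its first day. Outside right runs, all links of $P$ have equal load, so each later day outside a right run contributes $-1$. If the interval begins inside a right run, its part in that run contributes at most $0$, by (c) for the padded schedule.

Any other right run that the interval meets contributes at most $K$. On the first day of that run and on the $K$ days before it, the job uses a single link. That link is not $v$, because the run's first day lies in the interval and is not the interval's first day. So the interval began before those $K$ days. It contains all of them, and they contribute $-K$. The total is therefore at most $0$. □

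To prove the theorem, set $h_0=6$, $D_r=\lfloor\sqrt{h_r/6}\rfloor$ and $h_{r+1}=h_r+D_r$. Since $\sqrt{h_r}/5\le D_r\le\sqrt{h_r/6}$,
$$\frac1{15}\le\sqrt{h_{r+1}}-\sqrt{h_r}\le\frac1{2\sqrt6}.$$
For any $R\ge1$, it follows that $h_R\ge(R/15)^2$, and that $D_r\le1+r/12\le R$ for $r<R$.

A single idle link is an $h_R$-schedule that reaches $h_R$. Applying Lemma A.1 $R$ times gives a $6$-schedule that reaches $h_R$ on at most $14^RR$ links. Choose $R=\Theta(\log n)$ with $14^RR\le n$, and pad to $n$ links. There are now $6n$ jobs, $\mathbf{OPT}=6$, and $h_R=\Omega(\log^2n)$.

By Lemma 2.3, we need only consider pure copycats. Split the days into maximal intervals on which the copycat's link is constant. Every interval but the first begins with an act of copying, so by (c) it yields no gain. The gain on the first interval is bounded independently of $T$. Hence the copycat regret tends to zero. □

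### Proof of Proposition 4.3

There are $k^2$ markets, arranged in $k$ columns of height $k$, with columns indexed modulo $k$. An action is a pair $(r,s)$ with $0\le r\le k$ and $1\le s\le k$. With this action, player $i$ covers the lowest $r$ markets of column $i+s$. The social utility is the number of covered markets, and a player earns the number that she alone covers. This is a valid game with nonnegative, nondecreasing $\gamma$ and $\mathbf{OPT}=k^2$.

For the first sequence, let $r$ cycle through $k,k-1,\dots,1$, and let everyone play $(r,r)$. Each player earns $r$, and the welfare is $kr$. A copycat holding $(s,s)$ earns $(s-r)_+$ on a day with $r\ne s$. His total gain over the days $r=s-1,\dots,u$ is
$$\sum_{r=u}^{s-1}(s-2r)=(s-u)(1-u)\le0,$$
and he loses on days with $r>s$. So he gains nothing over any interval that begins with copying.

Before he first copies, he holds a fixed action. This earns at most $k-r$ on day $r$, except on one day per period, when it earns at most $k$. His earnings per period are thus at most $k(k+1)/2$, which is what the player earns. His total gain is bounded independently of $T$, and Lemma 2.3 gives the first claim.

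For the second sequence, a period has $k$ days on which everyone plays $(k,s)$, for $s=1,\dots,k$, followed by $k-1$ days on which everyone plays $(0,1)$. Each player earns $k^2$ per period. A fixed action $(r,s)$ earns $r$ on one of the first $k$ days, nothing on the rest of them, and $r$ on each of the last $k-1$ days. Its total is $rk\le k^2$, so regret vanishes. □

### Proof of Theorem 5.2

Assume $N\ge2$. Exp3-IX runs Hedge on estimates $\hat c^t$. For the action $j$ that was played, $\hat c_j^t$ is the realized cost divided by $x_j^t+\theta$, and all other entries are zero. We use block length $L=\lceil T^{2/3}\rceil$, parameter $\theta=T^{-1/6}\sqrt{\ln N/N}$, and rate $\eta=\theta/L$.

The estimates lie in $[0,1/\theta]$. Conditional on everything before the coin flips of day $t$, their means are $\tilde c_j^t=c_j^tx_j^t/(x_j^t+\theta)$. Thus $\tilde c^t\le c^t$ coordinatewise, and $\langle x^t,c^t-\tilde c^t\rangle\le\theta N$. For any copycat, write $z^t=x^t-y^t$ and $\xi^t=\tilde c^t-\hat c^t$. Then
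$$\sum_t\langle z^t,c^t\rangle\le\theta NT+\sum_t\langle z^t,\hat c^t\rangle+\sum_t\langle z^t,\xi^t\rangle. \tag{6}$$
By Theorem 5.1, the middle term is at most $(L\ln N+T/(2L))/\theta$.

The copycat may depend on the noise $\xi$, so we bound the last term uniformly over copycats. Since $x_j^{t+1}\ge(1-1/L)x_j^t$, we have $\|x^{t+1}-x^t\|_1\le2/L$. By Definition 2.1,
$$\begin{aligned}\|y^t-y^{t-1}\|_1&=\|x^t-y^{t-1}\|_1-\|z^t\|_1\\&\le\|x^t-x^{t-1}\|_1+\|z^{t-1}\|_1-\|z^t\|_1.\end{aligned}$$
Within a block of at most $L$ consecutive days, the total $\ell_1$ movement of $x$ is therefore at most $2$, that of $y$ at most $4$, and that of $z$ at most $6$.

Let $Z^t$ be the sum of $\xi$ from the start of the block through day $t$. Summation by parts, with $\|z^t\|_1\le2$, gives
$$\sum_{t\in\text{block}}\langle z^t,\xi^t\rangle\le8\max_{t\in\text{block}}\|Z^t\|_\infty.$$
The right side does not depend on the copycat. Each coordinate of $Z^t$ is a martingale with increments bounded by $1/\theta$. By the maximal form of the Hoeffding–Azuma inequality [14] and a union bound over coordinates, the right side has expectation $O(\sqrt{L\log N}/\theta)$.

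There are at most $2T/L$ blocks. Substituting into (6) and dividing by $T$, the expected copycat regret is
$$O\!\left(\theta N+\frac{T^{-1/3}\log N}{\theta}\right)=O\!\left(\sqrt{N\log N}\;T^{-1/6}\right).\qquad\square$$
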